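# Thinned GGM knockoff filter: The Sample Cost of Tuning and Pooling Node-wise Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GGM knockoff filter of Li and Maathuis learns a Gaussian graphical model on $p$ nodes with finite sample false discovery rate (FDR) control. It uses half of the $n$ observations to choose among $m$ hyperparameter settings, and any nonempty output has at least order $p$ edges. We study how far these costs can be reduced when each node works with $n-r\ge 2p$ observations and all valid feature statistics are allowed.

For large $p$ and $m$ with $\log m\le p$, we construct statistics for which reporting the largest output has FDR close to one whenever $r$ is below a small multiple of $(n/p)\log m$. Conversely, let each node discard its own random $r$-dimensional subspace of the sample. Then every data-dependent choice of setting controls the FDR, provided that $r$ exceeds a large multiple of $(\kappa n/p+\log m)\log m$ and $p$ exceeds a large multiple of $\log^2m$. Here $\kappa$ is the largest eigenvalue of the standardized precision matrix. In this range, the bounds match when $\kappa$ is bounded and $n\ge p\log m$.

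The main tool is a product inequality for node-wise e-values. It also gives a filter that is valid for every precision matrix. If a fixed fraction of the sample is discarded, this filter needs only polylogarithmically many edges.

## 1 Introduction

A Gaussian graphical model records the conditional dependences of a vector with distribution $\mathcal N_p(0,\Omega^{-1})$. Its graph has node set $[p]=\{1,\dots,p\}$ and edge set $E=\{\{i,j\}:i\ne j,\ \Omega_{ij}\neq0\}$. Given $n$ independent observations, we seek an estimate $\widehat E$ with

$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}]\le q,\qquad \mathrm{FDP}=\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}.$$

Finite sample control is possible with p-values for partial correlations, using the Benjamini–Yekutieli correction (Drton and Perlman, 2007) or conditional calibration (Fithian and Lei, 2022). Li and Maathuis (2021) instead run the fixed-X knockoffs of Barber and Candès (2015) at every node. This allows a nearly unrestricted choice of feature statistics, and in several of their simulations it gives much higher power than p-value methods.

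Their GGM knockoff filter treats the dependence between nodes as arbitrary, and they point out two limitations. First, one cannot try many settings and report the largest output. They therefore select a setting on half of the sample, recycle that half as in Barber and Candès (2019), and ask for a better solution. Second, a nonempty output must contain more than $p/(2q)$ edges, which excludes very sparse graphs.

Later tools do not exploit the joint distribution of the nodes either. The node-wise method of Koka et al. (2024) has $p$ in the numerator of its FDR estimate. Knockoff e-values (Ren and Barber, 2024) can be averaged under any dependence, but an average does not accumulate evidence across nodes. Products do, but the usual results require independence or validity conditional on other e-values (Vovk and Wang, 2021; Ming et al., 2026). Neither is available here, since each node's response is a predictor for all other nodes.

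We make two contributions. The first is a lower bound. We turn a parity strategy from hat guessing games (see Butler et al., 2008) into valid fixed-X knockoff statistics whose errors are coordinated across nodes. The coordination survives when each node loses $r$ observations, as long as it involves at most order $n/(r+1)$ edges at a time. Consequently, free tuning requires $r$ of order at least $(n/p)\log m$ (Theorem 1). The same construction limits every rule that pools node-wise statistics (Theorem 2).

The second contribution is a converse. If the nodes discard independent random subspaces, their e-values can be multiplied after taking a suitable root (Theorem 3). Hölder's inequality would require the $p$th root. In the main regime, ours has order $\kappa n/r$. This has two consequences:

- For bounded $\kappa$, large $m$, and $\log m\le\min\{n/p,c\sqrt p\}$, discarding order $(n/p)\log m$ observations per node is necessary and sufficient for free tuning (Theorems 1 and 4).
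- Discarding a fixed fraction of the sample replaces the requirement of order $p$ edges by a polylogarithmic one, with no condition on $\Omega$ (Theorem 5 and Corollary 1).

Several ingredients are known. Thinning a Gaussian sample by a random rotation appears in Dharamshi et al. (2024, 2025), and randomization is an established way to limit selection bias (Tian and Taylor, 2018). Data thinning produces independent pieces that share out the sample. Our $p$ pieces each retain almost all of it. Our e-values for a single node follow Janson and Su (2016) and Katsevich and Ramdas (2020).

Section 2 recalls the filter. Section 3 gives the lower bounds, Section 4 gives the thinned procedures, and Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2 Recap: The GGM knockoff filter

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N_p(0,\Omega^{-1})$ rows. We write $X^{(i)}$ for column $i$ and $X^{(-i)}$ for the remaining columns. The neighborhood of node $i$ is $NE_i$, and the indices outside $NE_i\cup\{i\}$ are *null* for node $i$.

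We allow each node to use its own version of the data. Throughout, $r\ge0$ and $n_1=n-r\ge2p$.

**Definition 2.1 ($r$-scheme).** An *$r$-scheme* consists of random matrices $O_1,\dots,O_p\in\mathbb R^{n_1\times n}$ with orthonormal rows, jointly independent of $X$. Node $i$ receives $Y_i=O_iX$. The scheme is called *independent thinning* if the $O_i$ are independent and uniformly distributed.

Each $Y_i$ is an exact sample of size $n_1$ from $\mathcal N_p(0,\Omega^{-1})$. Common and node-specific subsamples are examples. The original filter has $r=0$ and $O_i=I$.

Node $i$ uses $Y_i^{(i)}$ as response and $Y_i^{(-i)}$, with columns scaled to length one, as design. Let $\Gamma$ be the Gram matrix of this design. Fixed-X knockoffs have Gram matrix $\Gamma$ and inner product matrix $\Gamma-\operatorname{diag}(s)$ with the design. The *equicorrelated* choice is $s_j=\min\{2\lambda_{\min}(\Gamma),1\}$.

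A feature statistic $W^{(i)}$ must satisfy two conditions:

- *Sufficiency:* it depends only on the Gram matrix of the design and knockoffs, and on their inner products with the response.
- *Antisymmetry:* exchanging variable $j$ with its knockoff changes the sign of $W^{(i)}_j$ and nothing else.

A *candidate* specifies knockoffs and a feature statistic for every node, possibly different ones for different nodes. Any auxiliary randomness in this specification is independent of the data and the scheme, and we condition on it.

**Lemma 2.1 (Sign-flip property; Barber and Candès, 2015, Lemma 1).** *Conditionally on $Y_i^{(-i)}$ and on the absolute values of the entries of $W^{(i)}$, the signs of its nonzero null entries are independent and uniform.*

For thresholds $T_i\in(0,\infty]$, put

$$V_i^+=\{j:W_j^{(i)}\ge T_i\},\qquad V_i^-=\{j:W_j^{(i)}\le -T_i\},$$

and let $V_{N_i}^\pm$ be their null subsets. The AND rule reports $\{i,j\}$ if $j\in V_i^+$ and $i\in V_j^+$. The OR rule requires only one of these. With $\tau=2$ for AND and $\tau=1$ for OR,

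$$\tau\,|\widehat E\setminus E|\le\sum_i|V_{N_i}^+|.\tag{1}$$

The GGM knockoff filter maximizes $|\widehat E|$ over the thresholds, subject to

$$c_a\,(a+|V_i^-|)\le\frac{\tau q|\widehat E|}{p}\quad\text{for all }i\in[p].\tag{2}$$

It returns the empty graph if (2) is infeasible. Li and Maathuis (2021) prove FDR control for a fixed candidate and $(a,c_a)\in\{(1,1.93),(0.01,102)\}$. The constant $1.93$ is due to Katsevich and Sabatti (2019).

## 3 Lower bounds

In this section $\Omega=I$, so every discovery is false. All candidates use equicorrelated knockoffs.

### 3.1 A guessing game on the edges

Consider the sample covariances along a matching. A node sees all of them in its design, except the one on its own edge. If it knew their sum modulo one, it could recover the missing value modulo one, and hence tell the real variable from its knockoff. A single correct guess of this sum therefore helps every node of the matching.

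Formally, let $M_1,\dots,M_K$ be edge-disjoint matchings with at most $\ell$ edges each, and let $B\ge2$ be an integer. Fix a node $i$ and an edge $\{i,j\}\in M_t$. Let $z$ and $\tilde z$ be the inner products of the response of node $i$ with design variable $j$ and with its knockoff. Put

$$w=\sqrt{n_1}\sum_{\{k,l\}\in M_t,\ \{k,l\}\neq\{i,j\}}\Gamma_{kl}.$$

No edge in this sum contains $i$, so $w$ can be computed from the design of node $i$. Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. For $u\in\{0,1/B,\dots,(B-1)/B\}^K$, define

$$W_j^{(i)}(u)=\mathbf 1\{\|w+z-u_t\|_{\mathbb T}\le 1/B\}-\mathbf 1\{\|w+\tilde z-u_t\|_{\mathbb T}\le 1/B\},\tag{3}$$

and set all other entries to zero. Exchanging $j$ with its knockoff exchanges $z$ and $\tilde z$ and preserves the Gram matrix. Thus (3) defines $B^K$ candidates.

**Proposition 1 (One guess serves a whole matching).** *There is a universal $c_0>0$ with the following property. For every $r$-scheme with $r\le n/2$, there is an index $\widehat u=\widehat u(X)$ such that, at each end $i$ of each edge $\{i,j\}$ of the matchings,*

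$$\mathbb P\big(W_j^{(i)}(\widehat u)=-1\big)\le\beta,\qquad \mathbb P\big(W_j^{(i)}(\widehat u)\ne1\big)\le\beta+\frac8B+pe^{-p/625},$$

*where*

$$\beta=2\exp\Big(-\frac{c_0}{B}\sqrt{\frac{n}{\ell(r+1)}}\Big).$$

### 3.2 Consequences for tuning and for sparse graphs

A list of $m$ candidates can cover all guesses for order $\log m$ matchings, each with order $n/(r+1)$ edges. Once these supply a large multiple of $p/q$ edges, constraint (2) becomes feasible.

**Theorem 1 (Lower bound for tuning).** *For all $q,\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $q$ and $\varepsilon$, such that the following holds. Suppose that $p\ge C$, $C\le\log m\le p$, and*

$$r\le c\,\frac np\log m.$$

*Then there are $m$ candidates such that, under every $r$-scheme, reporting the largest of the $m$ outputs of the GGM knockoff filter has $\mathrm{FDR}\ge1-\varepsilon$. This holds for both rules and both pairs $(a,c_a)$.*

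The next result does not depend on the form of (2).

**Theorem 2 (Lower bound for pooling).** *There are universal $c,C>0$ such that the following holds. Let $p\ge C$, $r\le n/2$, $\alpha\in(0,1/2)$, $m/\alpha\ge C$ and $\varepsilon\in(0,1/2]$. Let $\ell$ be an integer with*

$$1\le\ell\le\min\Big\{\frac p2,\ \frac{c\,n}{(r+1)\log^2(1/\varepsilon)}\Big\}.$$

*For every $r$-scheme there are $m$ candidates such that, with probability greater than $\alpha$, one of them satisfies, at thresholds $T_i=1$,*

$$|\widehat E_{\mathrm{AND}}|\ge c\min\{p^2,\ \ell\log(m/\alpha)\},\qquad \sum_i|V_i^-|\le\varepsilon|\widehat E_{\mathrm{AND}}|.\tag{4}$$

Take $\alpha=q<1/2$. A method that controls the FDR for all lists of candidates cannot report a nonempty graph whenever (4) occurs. With $\varepsilon=p^{-2}$, this applies to inputs in which the successful candidate has no negative entry at all.

## 4 GGM knockoff filter with independent thinning

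We now allow any $\Omega$ and use independent thinning. With $D=\operatorname{diag}(\Omega_{11},\dots,\Omega_{pp})$, define

$$\kappa=\kappa(\Omega)=\lambda_{\max}(D^{-1/2}\Omega D^{-1/2}).$$

This quantity can be bounded from the graph or from the data. Let $\gamma_\delta$ be the $(1-\delta)$-quantile of the condition number of a $\mathrm{Wishart}_p(n,I)$ matrix, and put

$$\widehat\kappa_\delta=\gamma_\delta\,\kappa\big((X^TX)^{-1}\big).$$

**Lemma 4.1 (Bounds on $\kappa$).**

1. *The value $\kappa$ is at most the chromatic number of the graph. In particular, $\kappa\le1+\sqrt{2|E|}$.*
2. *If $\Omega_{ij}\le0$ for all $i\neq j$, then $\kappa\le2$.*
3. *With probability at least $1-\delta$, we have $\kappa\le\widehat\kappa_\delta\le\gamma_\delta^2\kappa$. If $\log(2/\delta)\le n/200$, then $\gamma_\delta\le100$.*

### 4.1 A product inequality for node-wise e-values

For $b\ge0$, let

$$\Lambda(\kappa,b)=\frac{8\kappa n+12(p+r)(b+2)}{r+1}.$$

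**Theorem 3 (Product inequality).** *Let $F_1,\dots,F_p:\mathbb R^{n_1\times p}\to[0,e^b]$ be measurable. Suppose that*

$$\mathbb E[F_i(Y)\mid Y^{(-i)}]\le1\quad\text{for all }i,$$

*where $Y$ has $n_1$ independent $\mathcal N_p(0,\Omega^{-1})$ rows. Then, under independent thinning,*

$$\mathbb E\prod_{i=1}^pF_i(Y_i)^{1/\Lambda(\kappa,b)}\le1.$$

If $r$ is a fixed fraction of $n$, then $\Lambda=O(\kappa+b)$, whatever the number of nodes. Finner's (1992) inequality also improves Hölder's exponent, but it requires each independent input to enter few factors. Here every factor may depend on every variable.

The proof examines a change of measure on $X$. If this change has a small entropy cost, it can only slightly alter the conditional law of one row of a thinned sample. Rotation invariance converts this statement about rows into a bound on Hermite degrees. The Gaussian logarithmic Sobolev inequality then controls all columns together.

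### 4.2 Tuning without sample splitting

Draw $Y_1,\dots,Y_p$ once, run all settings of the filter on them, and report any of the outputs.

**Theorem 4 (Finite sample FDR control under arbitrary tuning).** *Fix $m$ candidates and $\varepsilon\in(0,1]$. Put $b=\log(16m/\varepsilon^2)$, and assume that*

$$16\,\Lambda(\kappa,b)\log(2em)\le\varepsilon^2p.\tag{5}$$

*Then, under independent thinning, $\mathbb E[\sup\mathrm{FDP}]\le q$. The supremum is over the candidates, both rules, all positive $(a,c_a)$ with $c_a\min\{a,1\}\ge1+\varepsilon$, and all thresholds satisfying (2). An empty supremum is zero.*

The value $\varepsilon=0.02$ covers both original pairs $(a,c_a)$. The theorem also allows $(1,1.93)$ to be replaced by $(1,1+\varepsilon)$.

For $m\ge2$, condition (5) holds whenever

$$r\ge C_\varepsilon\Big(\frac{\kappa n}p+\log m\Big)\log m\qquad\text{and}\qquad p\ge C_\varepsilon\log^2m,$$

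where $C_\varepsilon$ depends only on $\varepsilon$. For bounded $\kappa$ and $n\ge p\log m$, the requirement on $r$ matches Theorem 1 up to a constant. For example, if $\kappa$, $m$ and $n/p$ stay bounded as $p$ grows, each node only has to discard a bounded number of observations.

**Remark 4.1.** No knowledge of $\kappa$ is needed for validity. Check (5) with $\widehat\kappa_q$ in place of $\kappa$, and return the empty graph if the check fails. If (5) holds for the true $\kappa$, Theorem 4 applies. Otherwise, the check passes with probability at most $q$. In both cases $\mathrm{FDR}\le q$.

### 4.3 Pooling the nodes

Constraint (2) charges an offset $a$ at every node. Algorithm 1 uses one offset for the whole graph. Each candidate now includes a threshold vector fixed in advance, so a grid of thresholds counts towards $m$.

> **Algorithm 1: Pooled GGM knockoff filter**
>
> **Input:** $X$, $r$, $m$ candidates with thresholds, levels $0<\alpha<q<1$, and $\varepsilon\in(0,1/2]$.
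>
> **Output:** Estimated edge set.
>
> **Step 1.** Obtain $Y_1,\dots,Y_p$ by independent thinning, and compute all feature statistics.
>
> **Step 2.** Put $b=\log(3mp/\alpha)$ and $\widehat A=2\varepsilon^{-1}\Lambda(\widehat\kappa_{\alpha/3},b)\log(3m/\alpha)$.
>
> **Step 3.** For each candidate and rule, compute $\widehat E$ and
> $$\overline F=\tau^{-1}\Big((1+\varepsilon)\sum_i|V_i^-|+\widehat A\Big).$$
>
> **Step 4.** Among the graphs with $\overline F\le(q-\alpha)|\widehat E|$, return one that maximizes $|\widehat E|-\overline F$. If there is none, return the empty graph.

**Theorem 5 (Finite sample FDP and FDR control).** *For every $\Omega$, with probability at least $1-\alpha$, all $m$ candidates in Algorithm 1 satisfy*

$$\sum_i|V_{N_i}^+|\le(1+\varepsilon)\sum_i|V_i^-|+\widehat A.\tag{6}$$

*Consequently, the output satisfies $\mathbb P(\mathrm{FDP}>q-\alpha)\le\alpha$ and $\mathrm{FDR}\le q$.*

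Suppose that $\varepsilon$ is fixed, $\kappa$ is bounded, $p$ and $m/\alpha$ are large, and $n\ge(p+r)b$. By Lemma 4.1, with probability at least $1-\alpha/3$, the offset $\widehat A$ has order

$$\frac n{r+1}\log(m/\alpha).\tag{7}$$

Theorem 2, used with $\varepsilon=1/2$, shows that no deterministic offset of smaller order makes (6) valid for all candidates. This conclusion requires that $\alpha<1/2$, that $n/p\le r+1\le cn$, and that (7) is at most $p^2$.

Without any assumption on $\kappa$, we obtain the following.

**Corollary 1 (Power for sparse graphs).** *Fix $q$, $\varepsilon$ and $\eta\in(0,1)$. Consider a sequence of problems with $r=\lceil\eta n\rceil$, $\alpha\to0$, $\log(6/\alpha)\le n/200$, and*

$$|E|/\log^2(mp/\alpha)\to\infty.$$

*Suppose that one candidate, applied to an ordinary sample of size $n-r$, satisfies*

$$\mathbb E\sum_i\big(|NE_i\setminus V_i^+|+|V_i^-|\big)=o(|E|).$$

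*Then the output of Algorithm 1 satisfies $|\widehat E\cap E|/|E|\to1$ in probability.*

By contrast, when $|E|\le p/(2q)$, constraint (2) rules out reporting the true graph, even with perfect statistics.

## 5 Discussion

Independent thinning makes the errors of different nodes concentrate, for all valid feature statistics. In the regimes stated above, the guessing game shows that the resulting exchange between discarded observations and false edges has the optimal order.

The lower bounds use artificial, node-specific statistics. They restrict guarantees that cover all valid node-wise knockoff statistics. They do not show that tuning an elastic net fails, and they do not apply to p-value methods.

Our constants are conservative. Condition (5) does not hold at the dimension $p=200$ used in the simulations of Li and Maathuis (2021), and we make no empirical claim. Thinning is random, so it also leaves open their question of removing the randomness of the output.

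We do not know whether the term $(p+r)b$ in $\Lambda$ can be avoided in Theorems 4 and 5. Avoiding it would extend the range in which the bounds match. It also remains open whether the product $\kappa n/r$ is optimal for growing $\kappa$, and whether ordinary subsamples can replace random subspaces.

## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Barber, R. F. and E. J. Candès (2019). A knockoff filter for high-dimensional selective inference. *Ann. Statist.* 47, 2504–2537.

Butler, S., M. Hajiaghayi, R. Kleinberg, and T. Leighton (2008). Hat guessing games. *SIAM J. Discrete Math.* 22, 592–605.

Carlen, E. and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19, 373–405.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

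Dharamshi, A., A. Neufeld, L. Gao, J. Bien, and D. Witten (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Dharamshi, A., A. Neufeld, L. Gao, D. Witten, and J. Bien (2025). Thinning a Wishart random matrix. arXiv:2502.09957.

Drton, M. and M. Perlman (2007). Multiple testing and error control in Gaussian graphical model selection. *Statist. Sci.* 22, 430–449.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Janson, L. and W. Su (2016). Familywise error rate control via knockoffs. *Electron. J. Stat.* 10, 960–975.

Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48, 3465–3487.

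Katsevich, E. and C. Sabatti (2019). Multilayer knockoff filter: Controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* 13, 1–33.

Koka, T., J. Machkour, and M. Muma (2024). False discovery rate control for Gaussian graphical models via neighborhood screening. arXiv:2401.09979.

Li, J. and M. H. Maathuis (2021). GGM knockoff filter: False discovery rate control for Gaussian graphical models. *J. R. Stat. Soc. B* 83, 534–558. arXiv:1908.11611.

Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Ren, Z. and R. F. Barber (2024). Derandomised knockoffs: Leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86, 122–154.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

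Vovk, V. and R. Wang (2021). E-values: Calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

---

# SUPPLEMENTARY MATERIAL

Appendix A proves the lower bounds. Appendix B proves the product inequality. Appendix C proves the remaining results of Section 4.

## A Proofs of the lower bounds

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $N\times k$ standard Gaussian matrix with $N\ge k$, each of the events

$$\sigma_{\min}<\sqrt N-\sqrt k-t,\qquad \sigma_{\max}>\sqrt N+\sqrt k+t\tag{8}$$

has probability at most $e^{-t^2/2}$. The length of a standard Gaussian vector in $\mathbb R^N$ exceeds $\sqrt N+t$ with probability at most $e^{-t^2/2}$ as well.

### A.1 Proof of Proposition 1

Condition on the scheme. Define

$$Z_t=n_1^{-1/2}\sum_{\{k,l\}\in M_t}\langle X^{(k)},X^{(l)}\rangle,$$

and choose $\widehat u_t$ in the grid with $\|Z_t-\widehat u_t\|_{\mathbb T}\le1/(2B)$. Fix $i$ and $\{i,j\}\in M_t$, and put $\Delta=w+z-Z_t$.

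If $|\Delta|\le1/(2B)$, the first indicator in (3) equals one at $u=\widehat u$. On this event $W_j^{(i)}(\widehat u)\ge0$, and $W_j^{(i)}(\widehat u)=1$ unless $\|z-\tilde z\|_{\mathbb T}\le2/B$. It therefore suffices to prove

$$\mathbb P\Big(|\Delta|>\frac1{2B}\Big)\le\beta,\qquad \mathbb P\Big(\|z-\tilde z\|_{\mathbb T}\le\frac2B\Big)\le\frac8B+pe^{-p/625}.\tag{9}$$

*First inequality.* Write $Y=Y_i$ and $L_k=\|Y^{(k)}\|$. Let $\rho_{kl}=\langle Y^{(k)},Y^{(l)}\rangle/(L_kL_l)$, and let $\Pi=I-O_i^TO_i$, a projection of rank $r$. An edge $\{k,l\}\ne\{i,j\}$ contributes

$$\rho_{kl}(\sqrt{n_1}-L_k)+\frac{\rho_{kl}L_k(\sqrt{n_1}-L_l)}{\sqrt{n_1}}-\frac{\langle X^{(k)},\Pi X^{(l)}\rangle}{\sqrt{n_1}}$$

to $\Delta$. Since $z=\rho_{ij}L_i$, the edge $\{i,j\}$ contributes the last two terms, with $(k,l)=(i,j)$.

The contributions are independent, because they involve disjoint columns of $X$. They are centered, because replacing $X^{(k)}$ by $-X^{(k)}$ changes their sign.

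We use three standard facts (Vershynin, 2018, Sections 2.7, 2.8, 3.1 and 3.4):

- The variables $\sqrt{n_1}\rho_{kl}$, $\rho_{kl}L_k$ and $\sqrt{n_1}-L_k$ have sub-Gaussian norms bounded by a universal constant.
- The sub-exponential norm of a product of two variables is at most the product of their sub-Gaussian norms.
- A sum of $N$ independent centered variables with sub-exponential norms at most $A$ has sub-exponential norm at most $CA\sqrt N$.

The inner product $\langle X^{(k)},\Pi X^{(l)}\rangle$ is a sum of $r$ independent products of two independent standard normal variables. Hence each contribution has sub-exponential norm at most $C\sqrt{(r+1)/n_1}$, and $\Delta$ has norm at most $C'\sqrt{\ell(r+1)/n_1}$. Since $n_1\ge n/2$, the first inequality in (9) follows.

*Second inequality.* We have

$$\lambda_{\min}(\Gamma)\ge\frac{\sigma_{\min}(Y^{(-i)})^2}{\max_{k\ne i}L_k^2}.$$

Apply (8) and the bound on lengths with $t=\sqrt{n_1}/25$. Since $n_1\ge2p$, outside an event of probability at most $pe^{-p/625}$ this ratio is at least $(0.25/1.04)^2>1/20$. In that case $s_j\ge1/10$.

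Given the design, the response is standard Gaussian, so $z-\tilde z\sim\mathcal N(0,2s_j)$. For $s_j\ge1/10$, its density $\phi$ is unimodal and bounded by one. Its density modulo one is therefore at most $1+\max\phi\le2$. The relevant arc has length at most $4/B$, which proves the second inequality. ∎

### A.2 Proof of Theorem 1

Put

$$p'=2\lfloor p/2\rfloor,\quad d=\Big\lceil\frac{16}q\Big\rceil,\quad\delta=\frac\varepsilon{4d},\quad B=\Big\lceil\frac{24}\delta\Big\rceil,\quad J=\Big\lfloor\frac{\log m}{d\log B}\Big\rfloor.$$

For large $C$, we have $J\ge1$, $d\le p'-1$ and $pe^{-p/625}\le\delta/3$.

The complete graph on $p'$ nodes decomposes into $p'-1$ perfect matchings. Take $d$ of them, and cut each into at most $J$ pieces with at most $\ell=\lceil p/(2J)\rceil$ edges. This gives $K\le dJ$ matchings, so $B^K\le m$. Use the candidates (3), with repetitions if necessary.

Since $\log m\le p$, we have $\ell\le C_1p/\log m$, where $C_1=1+d\log B$. Taking $C\ge1/c$ ensures that $r+1\le2c(n/p)\log m$. Therefore $\ell(r+1)/n\le2cC_1$. For small $c$, this gives $r\le n/2$ and $\beta\le\delta/3$. By Proposition 1, each entry of $W(\widehat u)$ on the matchings equals one with probability at least $1-\delta$.

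Call a node *bad* if one of its $d$ entries on the matchings differs from one. The expected number of bad nodes is at most $p'd\delta=\varepsilon p'/4$. With probability at least $1-\varepsilon$, there are at most $p'/4$ of them.

On this event, set $T_i=1$ for the other nodes of the matchings, and $T_i=\infty$ for all remaining nodes. Every $V_i^-$ is empty. Under either rule,

$$|\widehat E|\ge\frac{p'd}2-\frac{p'd}4\ge\frac{pd}8\ge\frac{2p}q.$$

Since $ac_a\le1.93$, constraint (2) holds. The largest output is then nonempty, and its FDP is one. ∎

### A.3 Proof of Theorem 2

Let $B=512$, $p'=2\lfloor p/2\rfloor$, and

$$K=\min\Big\{\Big\lfloor\frac{\log(m/(2\alpha))}{\log B}\Big\rfloor,\ (p'-1)\Big\lfloor\frac{p'}{2\ell}\Big\rfloor\Big\}.$$

The decomposition in A.2 provides $K$ edge-disjoint matchings with exactly $\ell$ edges each. For suitable $c$ and $C$,

$$\frac{K\ell}2\ge c\min\{p^2,\ell\log(m/\alpha)\},\qquad \beta\le2\varepsilon^{c_0/(B\sqrt c)}\le\frac\varepsilon{64},\qquad pe^{-p/625}\le\frac1{128}.$$

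By Proposition 1, each entry of $W(\widehat u)$ on the matchings differs from one with probability at most $1/32$. Each edge is thus missing from the AND graph with probability at most $1/16$. By Markov's inequality, more than half of the edges are missing with probability at most $1/8$.

The expected number of negative entries is at most $2K\ell\beta$. Their number therefore exceeds $\varepsilon K\ell/2$ with probability at most $1/16$. Hence candidate $\widehat u$ satisfies (4) with probability at least $3/4$.

If $B^K\le m$, use all candidates. Otherwise, draw a uniform subset of $m$ candidates, independently of everything else. It contains $\widehat u$ with conditional probability $m/B^K\ge2\alpha$. Its success probability is thus at least $3\alpha/2$ on average, and some fixed subset does at least as well. ∎

## B Proof of the product inequality

Let $P_k$ be the law of $k$ independent $\mathcal N_p(0,\Omega^{-1})$ rows. In this appendix, norms of functions and unmarked expectations refer to $Y\sim P_{n_1}$.

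The matrix $\xi=Y\Omega^{1/2}$ has independent standard normal entries. For $g\in L^2(P_{n_1})$, let $g=\sum_{d\ge0}g_d$ be its orthogonal Hermite expansion in $\xi$, grouped by total degree. Let $\mathsf E_a$ denote integration over row $a$.

### B.1 Three lemmas

**Lemma B.1 (Columns).** *Let $\psi_1,\dots,\psi_p$ be bounded, with $\mathbb E[e^{\psi_i}\mid Y^{(-i)}]\le1$. For every polynomial $f$,*

$$\sum_i\mathbb E[f^2\psi_i]\le2\kappa\sum_dd\,\|f_d\|^2.$$

*Proof.* Write $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb E[h]\log\mathbb E[h]$. The variational formula for entropy gives $\mathbb E[h\psi]\le\operatorname{Ent}(h)$ whenever $h\ge0$ and $\mathbb Ee^\psi\le1$. For a Gaussian law with covariance $\sigma^2I$, the inequality of Gross (1975) gives $\operatorname{Ent}(f^2)\le2\sigma^2\mathbb E|\nabla f|^2$.

Given $Y^{(-i)}$, column $i$ is Gaussian with covariance $\Omega_{ii}^{-1}I$. Apply both inequalities conditionally, take expectations, and sum over $i$. Writing $\nabla f$ for the $n_1\times p$ gradient in $Y$, we obtain

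$$\sum_i\mathbb E[f^2\psi_i]\le2\,\mathbb E\operatorname{tr}(\nabla f\,D^{-1}\nabla f^T).$$

Since $\Omega\preceq\kappa D$, we have $D^{-1}\preceq\kappa\Omega^{-1}$. Finally,

$$\mathbb E\operatorname{tr}(\nabla f\,\Omega^{-1}\nabla f^T)=\mathbb E|\nabla_\xi f|^2=\sum_dd\,\|f_d\|^2.\qquad∎$$

**Lemma B.2 (Rows).** *Suppose that $g\in L^2(P_{n_1})$ is invariant under $Y\mapsto UY$ for all orthogonal $U$. Then, for every row $a$,*

$$\|g-\mathsf E_ag\|^2\ge\sum_d\frac{d}{2n_1+3d}\|g_d\|^2.$$

*Proof.* Orthogonal transformations and $\mathsf E_a$ map each Hermite subspace into itself. We may therefore assume that $g=g_d$, $d\ge1$ and $\|g\|=1$.

Draw an element of the orthonormal product Hermite basis with probability equal to its squared coefficient in $g$. Let $\nu_a$ be its degree in row $a$. The vector $(\nu_1,\dots,\nu_{n_1})$ is exchangeable and has sum $d$. With $\theta=d/n_1$, it follows that

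$$\mathbb E\nu_1=\theta,\qquad\mathbb E[\nu_1\nu_2]\le\theta^2,\qquad\|g-\mathsf E_ag\|^2=\mathbb P(\nu_1>0),$$

where probabilities and expectations involving $\nu$ refer to this draw.

We next bound $\mathbb E\nu_1^2$. Let $\partial_{aj}=\partial/\partial\xi_{aj}$, with adjoint $\partial_{aj}^*=\xi_{aj}-\partial_{aj}$, and put

$$A_{aa'}=\sum_{j=1}^p\partial_{aj}^*\partial_{a'j}.$$

The operator $A_{aa}$ multiplies a basis element by its degree in row $a$.

Replace the first two rows $\xi_1,\xi_2$ by $(\xi_1+\xi_2)/\sqrt2$ and $(\xi_1-\xi_2)/\sqrt2$. This transformation preserves the Gaussian measure and fixes $g$. It conjugates $A_{11}-A_{22}$ to $A_{12}+A_{21}$. Hence

$$\mathbb E(\nu_1-\nu_2)^2=\|(A_{12}+A_{21})g\|^2\le2\|A_{12}g\|^2+2\|A_{21}g\|^2.$$

The commutation relation $\partial_{1j}\partial_{1k}^*=\mathbf 1\{j=k\}+\partial_{1k}^*\partial_{1j}$ and the Cauchy–Schwarz inequality give

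$$\begin{aligned}
\|A_{12}g\|^2&=\sum_j\|\partial_{2j}g\|^2+\sum_{j,k}\langle\partial_{1k}\partial_{2j}g,\ \partial_{1j}\partial_{2k}g\rangle\\
&\le\sum_j\|\partial_{2j}g\|^2+\sum_{j,k}\|\partial_{1k}\partial_{2j}g\|^2=\theta+\mathbb E[\nu_1\nu_2].
\end{aligned}$$

The same bound holds for $A_{21}$. Combining these inequalities yields

$$\mathbb E\nu_1^2\le2\theta+3\mathbb E[\nu_1\nu_2]\le2\theta+3\theta^2.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P(\nu_1>0)\ge\frac{\theta^2}{\mathbb E\nu_1^2}\ge\frac\theta{2+3\theta}=\frac d{2n_1+3d}.\qquad∎$$

**Lemma B.3 (A scalar inequality).** *For $b\ge0$, $0<F\le e^b$ and real $x,y$,*

$$\tfrac12(x+y)^2\log F\le x^2\log\frac{1+F}2+(b+2)y^2.$$

*Proof.* Put $\zeta=\frac12\log F\le b/2$. The right side minus the left side equals

$$x^2\log\cosh\zeta-2\zeta xy+(b+2-\zeta)y^2.$$

We have $b+2-\zeta\ge2+|\zeta|$. Integrating the inequality $\tanh t\ge t/\sqrt{1+t^2}$, valid for $t\ge0$, gives

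$$\log\cosh\zeta\ge\sqrt{1+\zeta^2}-1\ge\frac{\zeta^2}{2+|\zeta|}.$$

The quadratic form is therefore nonnegative. ∎

### B.2 Proof of Theorem 3

We pass from a product inequality to an entropy inequality, as in Carlen and Cordero-Erausquin (2009). Replacing $F_i$ by $(1-t)F_i+t$ and letting $t\downarrow0$, we may assume that each $F_i$ is bounded away from zero. Write $\Lambda=\Lambda(\kappa,b)$ and $b'=b+2$.

**Step 1: Change of measure.** Let $\widetilde P$ be the law of $(X,O_1,\dots,O_p)$, and let $\mathcal Z$ be the expectation in the theorem. Define $\widetilde Q$ by

$$\frac{d\widetilde Q}{d\widetilde P}=\mathcal Z^{-1}\prod_iF_i(O_iX)^{1/\Lambda}.$$

Under $\widetilde Q$, let $Q_k$ be the law of the first $k$ rows of $X$, and let $R_i$ be the law of $O_iX$. Put $H_k=\mathrm{KL}(Q_k\|P_k)$, with $H_0=0$.

The $O_i$ are conditionally independent given $X$ under $\widetilde Q$. Let $\delta_i$ be the divergence of the conditional law of $O_i$ from the uniform law, averaged over $X\sim Q_n$. The chain rule gives $\mathrm{KL}(\widetilde Q\|\widetilde P)=H_n+\sum_i\delta_i$. Therefore

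$$\log\mathcal Z=\frac1\Lambda\sum_i\mathbb E_{R_i}\log F_i-H_n-\sum_i\delta_i.\tag{10}$$

The density of $Q_n$ is proportional to $\prod_i\int F_i(OX)^{1/\Lambda}\,dO$, where $dO$ is the uniform law. Thus $Q_n$ is invariant under left multiplication by orthogonal matrices. In particular, if $X\sim Q_n$ and $O$ is independent of $X$, then $OX\sim Q_{n_1}$. Data processing yields $\mathrm{KL}(R_i\|Q_{n_1})\le\delta_i$.

Define

$$g=\sqrt{dQ_{n_1}/dP_{n_1}},\qquad h_i=\sqrt{dR_i/dP_{n_1}}.$$

For two laws with Hellinger affinity $\rho$, Jensen's inequality gives

$$\mathrm{KL}\ge-2\log\rho\ge2(1-\rho)\ge1-\rho^2.\tag{11}$$

It follows that

$$\|h_i-g\|^2\le\delta_i.\tag{12}$$

**Step 2: One row carries little information.** The increment $H_k-H_{k-1}$ is the average divergence from $P_1$ of the conditional law of row $k$, given the preceding rows. By convexity, omitting one row from the conditioning cannot increase this divergence. Since $Q_n$ is exchangeable, the increments are nonnegative and nondecreasing. Hence

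$$H_{n_1}-H_{n_1-1}\le\frac{H_n}{r+1}.$$

Let $\rho$ be the Hellinger affinity between $P_1$ and the conditional law of row $n_1$ given the preceding rows. Then $(\mathsf E_{n_1}g)^2=\rho^2\,\mathsf E_{n_1}(g^2)$. By (11),

$$\|g-\mathsf E_{n_1}g\|^2=\mathbb E_{Q_{n_1-1}}[1-\rho^2]\le H_{n_1}-H_{n_1-1}.$$

The function $g$ is invariant under orthogonal transformations of the rows. Lemma B.2 now gives

$$\sum_d\frac d{2n_1+3d}\|g_d\|^2\le\frac{H_n}{r+1}.\tag{13}$$

**Step 3: Summing over the nodes.** Let $f=\sum_{d\le pb'/\kappa}g_d$ and $\psi_i=\log((1+F_i)/2)$. These satisfy the assumptions of Lemma B.1. Apply Lemma B.3 with $x=f$ and $y=h_i-f$, and then use (12):

$$\begin{aligned}
\tfrac12\mathbb E_{R_i}\log F_i&\le\mathbb E[f^2\psi_i]+b'\|h_i-f\|^2\\
&\le\mathbb E[f^2\psi_i]+2b'\|g-f\|^2+2b'\delta_i.
\end{aligned}$$

Summing over $i$ and using Lemma B.1,

$$\sum_i\mathbb E_{R_i}\log F_i\le4\sum_d\min\{\kappa d,pb'\}\|g_d\|^2+4b'\sum_i\delta_i.$$

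For every $d$,

$$\min\{\kappa d,pb'\}\le(2\kappa n_1+3pb')\frac d{2n_1+3d}.$$

By (13), we conclude that

$$\sum_i\mathbb E_{R_i}\log F_i\le\frac{8\kappa n_1+12pb'}{r+1}H_n+4b'\sum_i\delta_i\le\Lambda\Big(H_n+\sum_i\delta_i\Big).$$

Equation (10) gives $\mathcal Z\le1$. ∎

## C Proofs for the thinned filters

For $0<\lambda\le1/4$, put $\mu=-\log(2-e^\lambda)$. Since $e^\lambda-1\le1.2\lambda$,

$$\mu=\lambda-\log\big(1-(e^\lambda-1)^2\big)\le\lambda+2\lambda^2.\tag{14}$$

### C.1 Proof of Lemma 4.1

(1) Suppose that the graph has chromatic number $k$. Split $x=x_1+\dots+x_k$ according to the color classes. Then $x_t^T\Omega x_t=x_t^TDx_t$ for each $t$, so

$$\sqrt{x^T\Omega x}\le\sum_t\sqrt{x_t^TDx_t}\le\sqrt{k\,x^TDx}.$$

In an optimal coloring, every two classes are joined by an edge. Thus $k(k-1)/2\le|E|$, which gives the second bound.

(2) Let $|x|$ denote the vector of absolute values. Since $\Omega_{ij}(x_ix_j+|x_ix_j|)\le0$ for $i\ne j$,

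$$x^T\Omega x\le x^T\Omega x+|x|^T\Omega|x|\le2x^TDx.$$

(3) The matrix $A=\Omega^{1/2}X^TX\Omega^{1/2}$ is $\mathrm{Wishart}_p(n,I)$, and

$$\Omega/\lambda_{\max}(A)\preceq(X^TX)^{-1}\preceq\Omega/\lambda_{\min}(A).$$

The same inequalities hold for the diagonal parts. Hence $\kappa((X^TX)^{-1})$ and $\kappa(\Omega)$ differ by a factor of at most $\lambda_{\max}(A)/\lambda_{\min}(A)$. This proves the first claim.

Since $n\ge2p$, applying (8) with $t=\sqrt n/10$ bounds this condition number by $(1.81/0.19)^2<100$, with probability at least $1-2e^{-n/200}$. ∎

### C.2 Proof of Theorem 4

Take $\lambda=\varepsilon/4$ and $\Lambda=\Lambda(\kappa,b)$. For node $i$ and candidate $k$, list the nonzero null entries by decreasing absolute value, breaking ties by index. For $v\ge1$, let $U_{ikv}$ count the positive signs before the $v$th negative sign. If there are fewer than $v$ negative signs, count all positive signs. Put

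$$\zeta_{ikv}=\lambda U_{ikv}-\mu v.$$

Extend the list by independent fair signs. By Lemma 2.1, conditionally on $Y_i^{(-i)}$, the sequence $(U_{ikv})_{v\ge1}$ is then bounded by the partial sums of independent geometric variables. Their moment generating function at $\lambda$ is $(2-e^\lambda)^{-1}=e^\mu$.

Thus $(e^{\zeta_{ikv}})_{v\ge1}$ is bounded by a nonnegative martingale with conditional mean one. This gives the first of the following inequalities, and integrating Ville's inequality gives the second:

$$\mathbb E[e^{\zeta_{ikv}}\mid Y_i^{(-i)}]\le1,\qquad\mathbb E\sup_v(\zeta_{ikv}-b)_+\le e^{-b}.$$

By Theorem 3, the variable

$$S=\frac1m\sum_{k=1}^m\sum_{v\ge1}2^{-v}\exp\Big(\frac1\Lambda\sum_i(\zeta_{ikv}\wedge b)\Big)$$

has mean at most one. For every $k$ and $v$,

$$\sum_i(\zeta_{ikv}\wedge b)\le\Lambda(\log m+v\log2+\log S)\le v\Lambda(\log(2m)+S).$$

Now add the terms $(\zeta_{ikv}-b)_+$, and bound their supremum over $k$ by a sum. Using (14), (5) and the definition of $b$,

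$$\begin{aligned}
\mathbb E\sup_{k,v}\frac{\sum_iU_{ikv}}{pv}&\le\frac\mu\lambda+\frac{\Lambda\log(2em)}{\lambda p}+\frac{me^{-b}}\lambda\\
&\le1+\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=1+\varepsilon.
\end{aligned}\tag{15}$$

Consider any choice in the supremum of the theorem, with candidate $k$. Put $v=1+\max_i|V_i^-|$. The null entries with $|W_j^{(i)}|\ge T_i$ form an initial segment of the list and contain fewer than $v$ negative signs. Hence $|V_{N_i}^+|\le U_{ikv}$. Constraint (2) gives

$$\tau q|\widehat E|\ge p\,c_a(a+v-1)\ge(1+\varepsilon)pv.$$

Together with (1), this implies

$$\mathrm{FDP}\le\frac q{1+\varepsilon}\cdot\frac{\sum_iU_{ikv}}{pv}.$$

The theorem follows from (15). ∎

### C.3 Proof of Theorem 5

Take $\lambda=\varepsilon/2$. For candidate $k$, put $\zeta_{ik}=\lambda|V_{N_i}^+|-\mu|V_{N_i}^-|$. Since $(e^\lambda+e^{-\mu})/2=1$, Lemma 2.1 gives $\mathbb E[e^{\zeta_{ik}}\mid Y_i^{(-i)}]=1$.

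Each of the following statements fails with probability at most $\alpha/3$:

1. $\zeta_{ik}\le b$ for all $i$ and $k$, by Markov's inequality and a union bound.
2. $\sum_i(\zeta_{ik}\wedge b)\le\Lambda(\kappa,b)\log(3m/\alpha)$ for all $k$, by Theorem 3, Markov's inequality and a union bound.
3. $\kappa\le\widehat\kappa_{\alpha/3}$, by Lemma 4.1.

When all three hold, $\sum_i\zeta_{ik}\le\lambda\widehat A$ for every $k$. Since $\mu/\lambda\le1+\varepsilon$ by (14), this proves (6).

By (1), on this event every graph considered in Step 3 satisfies $|\widehat E\setminus E|\le\overline F$. The output therefore has $\mathrm{FDP}\le q-\alpha$. The complementary event contributes at most $\alpha$ to the FDR. ∎

### C.4 Proof of Corollary 1

Since $p+r\le n$ and $r\ge\eta n$,

$$\Lambda(\widehat\kappa_{\alpha/3},b)\le\frac{8\widehat\kappa_{\alpha/3}+12(b+2)}\eta.$$

By Lemma 4.1, $\widehat\kappa_{\alpha/3}\le10^4(1+\sqrt{2|E|})$ with probability tending to one. Moreover, $\log(3m/\alpha)\le b=o(\sqrt{|E|})$. Hence $\widehat A=o_P(|E|)$.

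The expectation in the assumption depends only on the marginal laws of the $W^{(i)}$. It is therefore unchanged under independent thinning. By Markov's inequality, the specified candidate with the AND rule satisfies

$$|\widehat E|\ge|E|-\sum_i|NE_i\setminus V_i^+|=(1-o_P(1))|E|,\qquad\overline F=o_P(|E|).$$

With probability tending to one, it is eligible in Step 4. The reported graph then also satisfies $|\widehat E|-\overline F\ge(1-o_P(1))|E|$. On the event (6), whose probability tends to one, this difference is a lower bound for $|\widehat E\cap E|$. ∎
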